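\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,cite}

\def\gf{{\sf g}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{\LARGE When a Helping Interferer Makes Secrecy Free on the Gaussian
Wiretap Channel: Exact Thresholds at Vanishing SNR and, with Unlimited Helper
Power, at SNR $\geq 1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An independent interferer can hide a wireless transmission from an
eavesdropper, but it also disturbs the intended receiver. This paper asks when
secrecy can nevertheless be had with no loss of rate. The model is the Gaussian
wiretap channel with a helping interferer, with transmitter signal-to-noise
ratio $P_1$, transmitter--eavesdropper gain $a>0$ and interferer--receiver gain
$b>0$. We give two achievable secrecy rates, and converses that match them in
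two regimes. First, fix any positive interferer power and let $P_1\to0$. The
ratio of the secrecy capacity to $\frac12\ln(1+P_1)$ tends to $1$ if and only
if $b>1$ or $ab\geq4$. It tends to $(\sqrt{ab}-1)^2/(1-b)$ if $b<1$ and
$|\sqrt{ab}-1|\leq1-b$. Second, fix $P_1\geq1$ and let the interferer power
grow without bound. The secrecy capacity tends to $\frac12\ln(1+P_1)$ if and
only if $b\geq1+P_1$ or $ab\geq(1+P_1)^2/P_1$. Both results cover channels on
which the Gaussian-codebook rate of Tang, Liu, Spasojevi\'c and Poor is zero at
all powers. For the remaining gains in the first regime, and for $P_1<1$ in the
second, we obtain bounds only.
\end{abstract}

\section{Introduction}

A radio signal reaches every nearby listener, and signals sent at the same time
add up in the air. The first fact lets an adversary overhear a message. The
second lets a friendly terminal mask it. The mask also reaches the intended
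receiver, so this protection normally costs rate and energy.

The basic model of this trade-off is the Gaussian \emph{wiretap channel with a
helping interferer} (WTC-HI) of Tang, Liu, Spasojevi\'c and Poor
\cite{Tang08,Tang11}. It adds to the wiretap channel \cite{Wyner,CK} a second
sender, the helper, who does not know the message. Let $P_1$ and $P_2$ be the
powers of the transmitter and the helper, let $a,b>0$ be the cross gains, and
put $\gf(x)=\frac12\ln(1+x)$. The main theorem of \cite{Tang08} is a secrecy
rate obtained from Gaussian codebooks. Its best branch is
\begin{equation}\label{top}
\gf(P_1)-\gf\Bigl(\frac{aP_1}{1+P_2}\Bigr),\qquad
\text{achievable when } b\geq1+P_1 .
\end{equation}
As $P_2\to\infty$, this tends to the capacity $\gf(P_1)$ of the link with no
eavesdropper and no interference, so that secrecy becomes free. In contrast,
when $b\leq1<ab$ the rate of \cite{Tang08} is zero at all powers.

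In this paper, we give two further achievable rates, based on aligned lattices
and on aligned pulses, and we prove them optimal in the following cases.
\begin{itemize}
\item For fixed $P_2>0$ and $P_1\to0$, the secrecy capacity is asymptotic to
$\gf(P_1)$ exactly when $b>1$ or $ab\geq4$. If $b<1$ and
$|\sqrt{ab}-1|\leq1-b$, its ratio to $\gf(P_1)$ tends to
$(\sqrt{ab}-1)^2/(1-b)$. For these gains, this gives the minimum transmitter
energy per secret bit. The helper's energy is not counted.
\item For fixed $P_1\geq1$ and $P_2\to\infty$, the secrecy capacity tends to
$\gf(P_1)$ exactly when $b\geq1+P_1$ or $ab\geq(1+P_1)^2/P_1$.
\end{itemize}
The converses hold for all stochastic encoders and all helper signals that are
independent of the transmitter.

The scheme of \cite{Tang08} combines cooperative jamming \cite{Tekin} and noise
forwarding \cite{Lai}. He and Yener \cite{HeYener} showed that structured codes
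do better at high power, and gave finite-power lattice rates that allow for a
leakage of one bit per layer. Later work found the secure degrees of freedom
for almost all gains \cite{Xie}, constant-gap bounds in certain regimes
\cite{Fritschek}, and the generalized secure degrees of freedom of the
symmetric channel \cite{ChenGeng}. Approximations of this kind do not determine
the slope at zero power or an exact threshold. Secrecy at low power was studied
without a helper in \cite{Gursoy,ElHalabi}.

Several of our tools are borrowed. On--off signaling at low power follows
Verd\'u \cite{Verdu}. The lattice rate combines known ideas: alignment at the
eavesdropper \cite{HeYener}, scaled lattices \cite{Ren}, and dithered Gaussian
shaping \cite{Campello}. The quantity $(1+P_1)^2/P_1$ appears in
\cite{Sridharan} in a \emph{sufficient} condition for very strong interference
on the $K$-user channel without secrecy. One converse replaces a
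capacity-achieving code by Gaussian noise using Talagrand's inequality, which
is the method of Polyanskiy and Wu \cite{PW}; see also \cite{Bustin}. The main
new elements are the pulse scheme and the two converses that locate the
thresholds.

Section~\ref{sec:model} fixes the model. Section~\ref{sec:rate} presents the
achievable rates and the two threshold theorems, and Section~\ref{sec:upper}
presents the upper bounds. Examples and conclusions follow in
Sections~\ref{sec:num} and~\ref{sec:concl}. The upper bounds are proved in the
Appendix.

\section{System Model}\label{sec:model}

Over a block of $n$ channel uses, the transmitter sends $X\in\mathbb R^n$ and
the helper sends $V\in\mathbb R^n$. The intended receiver and the eavesdropper
observe, respectively,
\begin{equation}\label{model}
Y_1=X+\sqrt b\,V+Z_1,\qquad Y_2=\sqrt a\,X+V+Z_2 .
\end{equation}
Here $a,b>0$ are known to everyone, and $Z_1,Z_2$ are standard Gaussian vectors
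independent of the inputs. The inputs obey $E\|X\|^2\leq nP_1$ and
$E\|V\|^2\leq nP_2$. Rates are in nats unless stated otherwise. The symbols
$Z,Z',Z''$ denote standard Gaussian vectors independent of all else, and
\[
\lambda=\sqrt{ab},\qquad \delta=|\lambda-1| .
\]

The message $W$ is uniform on $\{1,\dots,M\}$, and $X$ is an arbitrary random
function of $W$. The vector $V$ has an arbitrary distribution and is
independent of $(W,X)$. A rate $R$ is achievable if, for every $\epsilon>0$ and
all large $n$, some code has $\ln M\geq n(R-\epsilon)$, error probability at
most $\epsilon$ at the intended receiver, and $I(W;Y_2)\leq n\epsilon$. The
supremum of achievable rates is the secrecy capacity $C_s(P_1,P_2)$. It is
nondecreasing, at most $\gf(P_1)$, and concave by time sharing.

We use the wiretap coding theorem \cite{CK} in its block form (see
\cite{HeYener}). If $X,V\in\mathbb R^m$ are independent, with
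$E\|X\|^2\leq mP_1$ and $E\|V\|^2\leq mP_2$, then
\begin{equation}\label{ck}
m\,C_s(P_1,P_2)\geq I(X;Y_1)-I(X;Y_2).
\end{equation}

The two quantities that we study are
\begin{equation}\label{defs}
\kappa=\lim_{P_1\to0}\frac{C_s(P_1,P_2)}{\gf(P_1)}\in[0,1],\qquad
C_\infty(P_1)=\lim_{P_2\to\infty}C_s(P_1,P_2).
\end{equation}
The first limit exists by concavity. It is the same for all $P_2>0$, because it
is nondecreasing in $P_2$ while
$C_s(\theta P_1,\theta P_2)\geq\theta C_s(P_1,P_2)$ for $0<\theta<1$. Thus
$\kappa=\sup_{P_1,P_2}2C_s(P_1,P_2)/P_1$, and the minimum transmitter energy
per secret bit is $E_b/N_0=(\ln2)/\kappa$. The value $\kappa=1$ corresponds to
the Shannon limit of $-1.59$~dB.

\section{Achievable Secrecy Rate}\label{sec:rate}

\subsection{Aligned Lattices and Aligned Pulses}

\begin{theorem}\label{thm:ach}
Let $P_1,P_2,s>0$.

(a) The secrecy capacity $C_s(P_1,P_2)$ is at least
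\begin{equation}\label{RL}
R^{\mathrm L}=\gf(P_1)
-\gf\Bigl(\frac{s^2P_1}{P_2}+(s-\sqrt a)^2P_1\Bigr)
-\frac12\left[\ln\frac{(1+P_1)^2P_2}{s^2P_1(1+P_1+bP_2)}\right]^+ .
\end{equation}

(b) Put $d=\min\{1,|\sqrt b\,s-1|\}$. Let $x>\sqrt{P_1}$, $0<u<dx$ and $0<p<1$,
with $ps^2x^2\leq P_2$. Put $q=P_1/x^2$ and $\alpha=(1-p)(1-e^{-u^2/2})$. Then
$C_s(P_1,P_2)$ is at least
\begin{equation}\label{RP}
R^{\mathrm P}=q\left[\alpha\ln\frac1{q+e^{-(dx-u)^2/2}}-\ln\frac2p\right]
-\frac{P_1}2\bigl[(s-\sqrt a)^2+pa\bigr].
\end{equation}
\end{theorem}

\begin{IEEEproof}
(a) We first choose a lattice. Put $\sigma^2=P_1/(1+P_1)$, and let
$\Lambda\subset\mathbb R^m$ be a lattice of covolume
$\nu=(2\pi e\sigma^2)^{m/2}$. Write $[y]$ for $y$ modulo $\Lambda$. Let
$G_v\sim\mathcal N(0,vI_m)$ have density $\phi_v$. Given $[G_v]$, the vector
$G_v$ is discrete, with conditional entropy
\[
\Theta(v)=H(G_v\mid[G_v])=h(G_v)-h([G_v])
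=E\ln\sum_{w\in\Lambda}\frac{\phi_v(G_v+w)}{\phi_v(G_v)} .
\]
Translating $G_v$ changes neither $\Theta(v)$ nor $h([G_v])$. Both are
nondecreasing in $v$, as one sees by splitting $G_v$ into two independent
Gaussian summands and conditioning on one of them.

By Siegel's theorem \cite{Siegel}, for $m\geq2$ there is a random lattice of
covolume $\nu$ such that
$E\sum_{w\in\Lambda\setminus\{0\}}f(w)=\nu^{-1}\int f$ for every continuous
$f\geq0$. For this lattice, Jensen's inequality gives
\[
E_\Lambda\Theta(\sigma^2)
\leq E\ln\Bigl(1+\frac1{\nu\,\phi_{\sigma^2}(G_{\sigma^2})}\Bigr)
=E\ln\bigl(1+e^{(\|G_1\|^2-m)/2}\bigr)\leq\ln2+\sqrt{m/2}.
\]
Fix a lattice with $\Theta(\sigma^2)\leq\ln2+\sqrt{m/2}$. The bound
$h([G_v])\leq\ln\nu$ and the two monotonicity properties yield, for every
$v>0$,
\begin{equation}\label{theta}
\frac m2\ln\frac v{\sigma^2}\leq\Theta(v)
\leq\frac m2\Bigl[\ln\frac v{\sigma^2}\Bigr]^++\ln2+\sqrt{m/2}.
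\end{equation}

Now take independent $X\sim\mathcal N(0,P_1I_m)$ and
$U\sim\mathcal N(0,s^{-2}P_2I_m)$. Set $V=sU$ and $D=([X],[U])$. Given $D$, the
inputs are still independent. Apply (\ref{ck}) for each value of $D$, with the
corresponding conditional powers, and average using the concavity of $C_s$.
This gives
\begin{equation}\label{cond}
m\,C_s(P_1,P_2)\geq I(X;Y_1|D)-I(X;Y_2|D)=H(X|Y_2,D)-H(X|Y_1,D).
\end{equation}
In particular, $D$ serves only for time sharing, and no common randomness is
needed.

Given $Y_1$, the vector $U$ is Gaussian with covariance $v_1I_m$, where
$v_1=P_2(1+P_1)/[s^2(1+P_1+bP_2)]$. Given $(Y_1,U)$, the vector $X$ is Gaussian
with covariance $\sigma^2I_m$. Hence
\[
H(X|Y_1,D)\leq H(U\mid Y_1,[U])+H(X\mid Y_1,U,[X])
=\Theta(v_1)+\Theta(\sigma^2).
\]
To bound the other term, give $X+U$ to the eavesdropper. Together with $[X]$,
it determines $[U]$. The pair $(X+U,Y_2)$ is equivalent to
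$(X+U,(\sqrt a-s)X+Z_2)$. Given this pair, $X$ is Gaussian with covariance
$v_2I_m$, where $1/v_2=1/P_1+s^2/P_2+(s-\sqrt a)^2$. Hence
\[
H(X|Y_2,D)\geq H(X\mid Y_2,X+U,[X])=\Theta(v_2).
\]
Insert both estimates in (\ref{cond}), use (\ref{theta}), and let $m\to\infty$.
We obtain $C_s\geq\frac12\ln(v_2/\sigma^2)-\frac12[\ln(v_1/\sigma^2)]^+$, which
is (\ref{RL}).

(b) Use (\ref{ck}) with $m=1$. Let $X=x$ with probability $q$, and $X=0$
otherwise. Independently, let $V=sx$ with probability $p$, and $V=0$ otherwise.
Both power constraints hold.

Let $Q_0$ and $Q_1$ be the laws of $Y_2$ given $X=0$ and $X=x$. Then
\[
Q_0\geq p\,\mathcal N(sx,1),\qquad
Q_1=(1-p)\,\mathcal N(\sqrt a\,x,1)+p\,\mathcal N((\sqrt a+s)x,1).
\]
By the convexity of divergence,
\begin{equation}\label{eve}
I(X;Y_2)\leq qD(Q_1\|Q_0)
\leq q\Bigl[\ln\frac1p+D\bigl(Q_1\|\mathcal N(sx,1)\bigr)\Bigr]
\leq q\ln\frac1p+\frac{P_1}2\bigl[(s-\sqrt a)^2+pa\bigr].
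\end{equation}

At the intended receiver, consider the event $F=\{|Y_1-x|\leq u\}$. Since
$\Pr\{|Z|\geq t\}\leq e^{-t^2/2}$ for $t\geq0$, we have
$\Pr\{F|X=x\}\geq\alpha$. When $X=0$, the noiseless output is $0$ or
$\sqrt b\,sx$, and both points are at distance at least $dx$ from $x$. Therefore
$\Pr\{F\}\leq q+e^{-(dx-u)^2/2}$. Data processing with the indicator of $F$
gives
\[
I(X;Y_1)\geq qD(P_{Y_1|X=x}\|P_{Y_1})
\geq q\Bigl[\alpha\ln\frac1{\Pr\{F\}}-\ln2\Bigr].
\]
Subtracting (\ref{eve}) yields (\ref{RP}).
\end{IEEEproof}

\begin{remark}\label{rem:top}
Take $s=\sqrt a\,P_2/(1+P_2)$ in (\ref{RL}). This shows that the rate in
(\ref{top}) is also achievable whenever
\begin{equation}\label{newtop}
aP_1P_2(1+P_1+bP_2)\geq(1+P_1)^2(1+P_2)^2 .
\end{equation}
Unlike the condition $b\geq1+P_1$, this can hold with a positive rate for
arbitrarily small $b$.
\end{remark}

\subsection{Low Transmit Power}

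\begin{theorem}\label{thm:low}
For $a,b>0$, the limit $\kappa$ in (\ref{defs}) has the following properties.
\begin{itemize}
\item[(i)] $\kappa=1$ if and only if $b>1$ or $ab\geq4$.
\item[(ii)] If $b<1$ and $\delta\leq1-b$, then
$\displaystyle\kappa=\frac{(\sqrt{ab}-1)^2}{1-b}$.
\item[(iii)] If $b\leq1$ and $1-b<\delta<1$, then
$\kappa\geq\kappa_0=1-(1-\delta)^2/b$. If in addition $b<1$, then
$\kappa\leq\frac{1+\beta}{2\beta}\,\kappa_0$, where $\beta=\sqrt{1-b}$.
\end{itemize}
\end{theorem}

These cases cover all gains except $a=b=1$, where the two outputs are
statistically identical and $\kappa=0$.

\begin{IEEEproof}
We begin with the lower bounds. If $b>1$, the rate (\ref{top}) applies for
small $P_1$ \cite[Theorem~1]{Tang08}, \cite{Tang11}. It gives
$\kappa\geq1-a/(1+P_2)$ for every $P_2$, so $\kappa=1$. From now on, let
$b\leq1$.

In (\ref{RP}), take $x$ large, $u=\sqrt x$ and $p=x^{-3}$. Let $P_1\to0$ and
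then $x\to\infty$. This gives
\begin{equation}\label{ks}
\kappa\geq\min\{1,(\sqrt b\,s-1)^2\}-(s-\sqrt a)^2\qquad\text{for all }s>0,
\end{equation}
the case $d=0$ being trivial. For $\lambda\geq1$, we choose $s$ as follows.
\begin{itemize}
\item If $\lambda\geq2$, then $s=\sqrt a$ gives $\kappa=1$.
\item If $2-b<\lambda<2$, then $s=2/\sqrt b$ gives $\kappa\geq\kappa_0$.
\item If $b<1$ and $1\leq\lambda\leq2-b$, take $s=(\sqrt a-\sqrt b)/(1-b)$.
Then $\sqrt b\,s-1=\delta/(1-b)\leq1$ and $s-\sqrt a=\sqrt b\,\delta/(1-b)$, so
$\kappa\geq\delta^2/(1-b)$.
\end{itemize}
For $\lambda<1$, use Gaussian inputs in (\ref{ck}). With helper variance
$v\geq0$, they give $\kappa\geq1/(1+bv)-a/(1+v)$. If $\lambda\geq b$, the
choice $v=(\lambda-b)/[b(1-\lambda)]$ yields $\delta^2/(1-b)$. If $\lambda<b$,
the choice $v=0$ yields $1-a=\kappa_0$.

The upper bounds come from Theorem~\ref{thm:up} below. Letting $P_1\to0$ there
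gives
\begin{equation}\label{kup}
\kappa\leq\frac{\delta^2}{1-b}\quad(b<1),\qquad
\sqrt\kappa\leq\max\{1,\lambda\}\sqrt{1-\kappa}+\delta\quad(b\leq1).
\end{equation}
The first inequality completes (ii). By the second, $\kappa=1$ and $b\leq1$
force $\delta\geq1$. Since $\lambda>0$, this means $\lambda\geq2$, which
completes (i).

For (iii), note that $1-(1-\beta)^2/b=2\beta/(1+\beta)$. If
$\beta\leq\delta<1$, then $\kappa_0$ is at least this number, while
$\kappa\leq1$. If $\beta^2<\delta\leq\beta$, then
\[
\kappa_0=\frac{\delta^2}{\beta^2}\Bigl[1-\frac{(1-\beta^2/\delta)^2}b\Bigr]
\geq\frac{\delta^2}{\beta^2}\cdot\frac{2\beta}{1+\beta}
\geq\frac{2\beta}{1+\beta}\,\kappa .
\]
\end{IEEEproof}

The threshold $ab=4$ has a geometric meaning. With $s=\sqrt a$, the pulses of
the two senders look alike to the eavesdropper. At the intended receiver their
heights are $x$ and $\lambda x$. Once $\lambda\geq2$, a message pulse is no
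closer to a helper pulse than it is to silence.

\begin{remark}
For $b>1$ or $ab\leq1$, the lower bounds above already follow from
\cite{Tang08} with time sharing. The gain is in the region $b\leq1<ab$, where
the rate of \cite{Tang08} is identically zero. Also, if $\kappa=1$ or if (ii)
applies, then $C_s\leq\gf(\kappa P_1)$ at all powers; in case (ii) this is
(\ref{sato}) below. When $\kappa>0$, this is strictly less than
$\kappa P_1/2$. In these cases, running any scheme in bursts of a fixed
transmit power falls strictly short of $\kappa$.
\end{remark}

\subsection{Power-unconstrained Interferer}

\begin{theorem}\label{thm:free}
Let $a,b>0$ and $P_1\geq1$. Then $C_\infty(P_1)=\gf(P_1)$ if and only if
\begin{equation}\label{free}
b\geq1+P_1\qquad\text{or}\qquad ab\geq\frac{(1+P_1)^2}{P_1}.
\end{equation}
For $0<P_1<1$, condition (\ref{free}) is sufficient, and it is necessary that
$b\geq1+P_1$ or $ab\geq4$.
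\end{theorem}

\begin{IEEEproof}
If $b\geq1+P_1$, let $P_2\to\infty$ in (\ref{top}). If
$ab\geq(1+P_1)^2/P_1$, take $s=\sqrt a$ in (\ref{RL}); both subtracted terms
vanish as $P_2\to\infty$.

Conversely, suppose that $C_\infty(P_1)=\gf(P_1)$ and $b<1+P_1$, and apply
Theorem~\ref{thm:nec} below. For $P_1\geq1$, the value
$c=\sqrt a\,P_1/(1+P_1)$ is allowed, and it gives
$(1+P_1)/b\leq aP_1/(1+P_1)$. For $P_1<1$, the value $c=\sqrt a/2$ gives
$(1+P_1)/b\leq a(1+P_1)/4$.
\end{IEEEproof}

Thus, for $P_1\geq1$, the threshold $b=1+P_1$ reached by Gaussian codebooks is
optimal exactly when $a\leq1+1/P_1$. Beyond that point, a larger eavesdropper
gain lowers the threshold on $b$.

\section{Upper Bounds}\label{sec:upper}

All bounds in this section hold uniformly in the helper's power.

\begin{theorem}\label{thm:up}
Let $P_1,P_2>0$, and write $C_s=C_s(P_1,P_2)$. If $b<1$, then
\begin{equation}\label{sato}
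C_s\leq\gf\Bigl(\frac{\delta^2P_1}{1-b}\Bigr).
\end{equation}
If $b\leq1$, then
\begin{equation}\label{lip}
\sqrt{C_s}\leq\max\{1,\lambda\}\sqrt{\gf(P_1)-C_s}+\delta\sqrt{P_1/2}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

Bound (\ref{sato}) is a relaxation of the Sato-type bound of \cite{Tang08} with
noise covariance $\sqrt b$. It cannot locate the threshold in
Theorem~\ref{thm:low}(i), since it is no better than $\gf(P_1)$ once
$\delta\geq\sqrt{1-b}$. Bound (\ref{lip}) rests on two observations. A code
with rate near $\gf(P_1)$ has little room for randomization, so the whole
codeword must be nearly hidden from the eavesdropper. Moreover, the square root
of the information in a noisy copy of the codeword is a Lipschitz function of
the gain.

\begin{theorem}\label{thm:nec}
Let $P_1>0$ and $b<1+P_1$. If $C_\infty(P_1)=\gf(P_1)$, then
\begin{equation}\label{nec}
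\frac{1+P_1}b\leq c^2+(c-\sqrt a)^2P_1\qquad
\text{for every }c\geq\frac{\sqrt a}2 .
\end{equation}
\end{theorem}

\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

The proof introduces a third, virtual receiver that observes $V+c(X+Z)$. Its
information about the inputs is bounded from below by comparison with the
intended receiver, and from above by comparison with the eavesdropper.

\section{Numerical Examples}\label{sec:num}

Table~\ref{tab} evaluates Theorem~\ref{thm:low} and (\ref{kup}) for $b=1/2$.
The value of $\kappa$ is exact for $1/2\leq a\leq9/2$ and for $a\geq8$. For
every other $a$, part (iii) determines the minimum energy per bit to within
$0.82$~dB. The rate of \cite{Tang08} vanishes for all $a\geq2$, whereas aligned
pulses reach the Shannon limit for all $a\geq8$.

\begin{table}[h]
\centering
\caption{Low-power performance for $b=1/2$}\label{tab}
\begin{tabular}{c|c|c|c}
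$a$ & bound on $\kappa$ from the rate of \cite{Tang08} & $\kappa$
& minimum $E_b/N_0$ (dB)\\ \hline
$1$ & $0.172$ & $0.172$ & $6.06$\\
$3$ & $0$ & $0.101$ & $8.36$\\
$4.5$ & $0$ & $0.5$ & $1.42$\\
$5$ & $0$ & $[0.649,\,0.676]$ & $[0.11,\,0.29]$\\
$7$ & $0$ & $[0.966,\,0.996]$ & $[-1.58,\,-1.44]$\\
$\geq8$ & $0$ & $1$ & $-1.59$
\end{tabular}
\end{table}

Next take $P_1=1$ and $a=10$, so that $\gf(P_1)$ is $0.5$ bit. The rate of
\cite{Tang08} approaches this value only for $b\geq2$. By
Theorem~\ref{thm:free}, the exact condition is $b\geq0.4$. The gain is already
large at finite helper power. For $b=1/2$ and $P_2=100$, condition
(\ref{newtop}) holds and more than $0.43$ bit is achievable, while the rate of
\cite{Tang08} is zero.

\section{Conclusions}\label{sec:concl}

We have determined when a helping interferer removes the whole cost of secrecy
in two regimes: vanishing transmit power with any fixed positive helper power,
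and $P_1\geq1$ with unlimited helper power. We have also found the minimum
transmitter energy per secret bit for $b<1$ and $|\sqrt{ab}-1|\leq1-b$. Two
questions remain open. One is the exact value of $\kappa$ for $b\leq1$ and
$1-b<|\sqrt{ab}-1|<1$. The other is whether $C_\infty(P_1)=\gf(P_1)$ when
$P_1<1$, $b<1+P_1$ and $4\leq ab<(1+P_1)^2/P_1$.

\appendix

\subsection{Two Lemmas}

If $R$ is achievable, Fano's inequality shows that for every $\epsilon>0$ there
are arbitrarily long codes with
\begin{equation}\label{code}
I(W;Y_1)\geq n(R-\epsilon),\qquad I(W;Y_2)\leq n\epsilon .
\end{equation}
We use the following fact \cite{GSV}. For a random vector $U$ with finite
second moment, $\gamma\mapsto I(U;\sqrt\gamma\,U+Z)$ is nondecreasing and
concave on $[0,\infty)$, and it vanishes at $0$.

\begin{lemma}\label{lem:leak}
Let a code satisfy (\ref{code}), and let $O=tX+vV+Z$ with $t,v\geq0$. Then
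\[
I(X;O)\leq I(W;O)+n\max\{1,t^2\}\bigl(\gf(P_1)-R+\epsilon\bigr).
\]
\end{lemma}

\begin{IEEEproof}
Since $V$ is independent of $(W,X)$, we have $I(W;Y_1)\leq I(W;X+Z)$. Thus
\[
I(X;X+Z|W)=I(X;X+Z)-I(W;X+Z)\leq n\bigl(\gf(P_1)-R+\epsilon\bigr).
\]
Data processing, followed by monotonicity and concavity in $\gamma$, gives
\[
I(X;O|W)\leq I(X;tX+Z|W)\leq\max\{1,t^2\}\,I(X;X+Z|W).
\]
Finally, $I(X;O)=I(W;O)+I(X;O|W)$.
\end{IEEEproof}

The next lemma is a variant of the entropy continuity bounds of \cite{PW}. Its
constants do not depend on the second moment of $T_0$, which matters because
the helper's power is unbounded.

\begin{lemma}\label{lem:ent}
Let $T\in\mathbb R^n$ have the law of $T_0+\sqrt\tau Z$, where $\tau>0$ and
$E\|T_0\|^2<\infty$. Let $\ell=-\ln p_T$. Then
$E\|\nabla\ell(T)\|^2\leq n/\tau$. Moreover, if $\Delta$ is any
square-integrable vector, possibly dependent on $T$, such that $T+\Delta$ has a
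density, then
\[
h(T+\Delta)\leq h(T)+E\langle\nabla\ell(T),\Delta\rangle
+\frac{E\|\Delta\|^2}{2\tau}.
\]
\end{lemma}

\begin{IEEEproof}
Differentiating the Gaussian convolution gives
\[
\nabla\ell(y)=\tau^{-1/2}E[Z\mid T_0+\sqrt\tau Z=y],\qquad
\nabla^2\ell(y)=\tau^{-1}\bigl(I_n-\mathrm{Cov}(Z\mid T_0+\sqrt\tau Z=y)\bigr)
\preceq\tau^{-1}I_n .
\]
The first claim follows from Jensen's inequality. For the second,
nonnegativity of divergence gives $h(T+\Delta)\leq E\ell(T+\Delta)$. Apply
Taylor's theorem to $\ell$ at $T$, and use $E\ell(T)=h(T)$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:up}}

Take a code satisfying (\ref{code}). For (\ref{sato}) we follow \cite{Tang08}.
Only the marginal channels matter, so we may set
$Z_1=\sqrt b\,Z_2+\sqrt{1-b}\,Z$. Then
$Y_1-\sqrt b\,Y_2=(1-\lambda)X+\sqrt{1-b}\,Z$, and
\[
n(R-2\epsilon)\leq I(W;Y_1|Y_2)\leq I(X,V;Y_1|Y_2)
\leq h(Y_1-\sqrt b\,Y_2)-h(\sqrt{1-b}\,Z)
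\leq n\,\gf\Bigl(\frac{\delta^2P_1}{1-b}\Bigr).
\]

For (\ref{lip}), put $N=\sqrt b\,V+Z$ and define
\[
\psi(t)=I(X;tX+N)=h(tX+N)-h(N)\geq0,\qquad t\in\mathbb R .
\]
Then $\psi(1)\geq I(W;Y_1)\geq n(R-\epsilon)$. Because $b\leq1$, the
eavesdropper can simulate $\lambda X+N$ by forming
$\sqrt b\,Y_2+\sqrt{1-b}\,Z'$. Hence $I(W;\lambda X+N)\leq n\epsilon$, and
Lemma~\ref{lem:leak} gives
\begin{equation}\label{psil}
\psi(\lambda)\leq n\epsilon
+n\max\{1,\lambda^2\}\bigl(\gf(P_1)-R+\epsilon\bigr).
\end{equation}
Apply Lemma~\ref{lem:ent} with $T=\lambda X+N$, $\tau=1$ and
$\Delta=(t-\lambda)X$. With $\mu=E\langle\nabla\ell(T),X\rangle$, we get
\[
0\leq\psi(t)\leq\psi(\lambda)+\mu(t-\lambda)+\frac{nP_1}2(t-\lambda)^2
\qquad\text{for all real }t .
\]
The quadratic on the right is nonnegative everywhere, so
$\mu^2\leq2nP_1\psi(\lambda)$. Setting $t=1$ gives
\[
\sqrt{\psi(1)}\leq\sqrt{\psi(\lambda)}+\delta\sqrt{nP_1/2}.
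\]
Combine this with (\ref{psil}), divide by $\sqrt n$, and let $\epsilon\to0$ and
$R\to C_s$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:nec}}

Write $P=P_1$ and $\tau_0=(1+P)/b>1$. Since $C_\infty(P)=\gf(P)$, there is a
sequence of codes, with lengths $n\to\infty$, that satisfy (\ref{code}) with
$R=\gf(P)$ and $\epsilon\to0$. Each code has $E\|X\|^2\leq nP$ and
$E\|V\|^2<\infty$, but the helper's power may grow arbitrarily fast. All $o(n)$
terms refer to this sequence. By data processing and Lemma~\ref{lem:leak},
\begin{equation}\label{basic}
I(X;Y_1)=n\gf(P)+o(n),\qquad I(X;X+Z)=n\gf(P)+o(n),\qquad I(X;Y_2)=o(n).
\end{equation}

For a square-integrable vector $U$, put
\[
J_U(\tau)=I(U;U+\sqrt\tau Z)=h(U+\sqrt\tau Z)-\frac n2\ln(2\pi e\tau).
\]
This is a nondecreasing concave function of $1/\tau$. Hence, for
$0<\tau_1<\tau_0$ and $0<\tau\leq\tau_0$,
\begin{equation}\label{flat}
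0\leq J_U(\tau)-J_U(\tau_0)\leq
\max\Bigl\{1,\frac{1/\tau-1/\tau_0}{1/\tau_1-1/\tau_0}\Bigr\}
\bigl(J_U(\tau_1)-J_U(\tau_0)\bigr).
\end{equation}

\emph{Step 1: the virtual receiver.} We claim that, for every fixed $c>0$,
\begin{equation}\label{virt}
I\bigl(X,V;\,V+c(X+Z)\bigr)=J_V\bigl(c^2(1+P)\bigr)+n\gf(P)+o(n).
\end{equation}
Let $B$ have the law of $X+Z$, and let $G\sim\mathcal N(0,(1+P)I_n)$. The power
constraint and (\ref{basic}) give
\[
D(P_B\|P_G)\leq n\gf(P)-I(X;X+Z)=o(n).
\]
Talagrand's inequality \cite{Talagrand} provides a coupling with
$E\|B-G\|^2\leq2(1+P)D(P_B\|P_G)=o(n)$. Take this pair independent of $V$. Both
$V+cB$ and $V+cG$ have laws of the form required in Lemma~\ref{lem:ent}, with
$\tau=c^2$. Applying the lemma in both directions, with the Cauchy--Schwarz
inequality, gives
\[
|h(V+cB)-h(V+cG)|\leq\sqrt{nE\|B-G\|^2}+\tfrac12E\|B-G\|^2=o(n).
\]
Subtracting $\frac n2\ln(2\pi ec^2)$ from both entropies proves (\ref{virt}).

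\emph{Step 2: the intended receiver.} Put $K=J_V(\tau_0)$. With $c=1/\sqrt b$,
equation (\ref{virt}) reads $I(X,V;Y_1)=K+n\gf(P)+o(n)$. The chain rule also
gives $I(X,V;Y_1)=I(X;Y_1)+J_V(1/b)$. Therefore $J_V(1/b)=K+o(n)$, by
(\ref{basic}). Since $1/b<\tau_0$ and $1<\tau_0$, inequality (\ref{flat}) gives
\begin{equation}\label{JV}
J_V(1)=K+o(n).
\end{equation}

Next, $J_V(\tau)$ is nonincreasing in $\tau$, while $h(V+\sqrt\tau Z)$ is
nondecreasing. Hence $J_V(\tau)\geq K-\frac n2[\ln(\tau/\tau_0)]^+$ for all
$\tau>0$. Inserting this in (\ref{virt}) yields
\begin{equation}\label{lower}
I\bigl(X,V;\,V+c(X+Z)\bigr)\geq
K+\frac n2\ln\min\Bigl\{1+P,\frac{\tau_0}{c^2}\Bigr\}+o(n).
\end{equation}

\emph{Step 3: the eavesdropper.} Put $U=V+\sqrt a\,X$. By the chain rule,
\[
J_U(\tau)=I(X,V;U+\sqrt\tau Z)=I(X;U+\sqrt\tau Z)+J_V(\tau).
\]
Together with (\ref{basic}) and (\ref{JV}), this gives
\[
K\leq J_U(\tau_0)\leq J_U(1)=I(X;Y_2)+J_V(1)=K+o(n).
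\]
Now (\ref{flat}) with $\tau_1=1$ shows that
\begin{equation}\label{JU}
J_U(\eta)=K+o(n)\qquad\text{for every fixed }\eta\in(0,1).
\end{equation}

\emph{Step 4: comparison.} Fix $c>\sqrt a/2$ and $0<\eta<\min\{1,c^2\}$. Set
\[
A=U+\sqrt\eta\,Z',\qquad S=A+(c-\sqrt a)X+\sqrt{c^2-\eta}\,Z''.
\]
The triple $(X,V,S)$ has the same law as $(X,V,V+c(X+Z))$. By (\ref{JU}) and
the maximum-entropy property of the Gaussian distribution,
\begin{align*}
I(X,V;S)&\leq I(X,V;A)+I(X,V;S|A)\\
&\leq J_U(\eta)+h(S-A)-h\bigl(\sqrt{c^2-\eta}\,Z''\bigr)
\leq K+n\,\gf\Bigl(\frac{(c-\sqrt a)^2P}{c^2-\eta}\Bigr)+o(n).
\end{align*}
Compare this with (\ref{lower}). The term $K$ is finite and cancels. Divide by
$n$, let $n\to\infty$, and then let $\eta\to0$. The result is
\[
\min\{c^2(1+P),\tau_0\}\leq c^2+(c-\sqrt a)^2P .
\]
Since $c>\sqrt a/2$, we have $|c-\sqrt a|<c$, so $c^2(1+P)$ strictly exceeds
the right-hand side. Therefore $\tau_0\leq c^2+(c-\sqrt a)^2P$, which is
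(\ref{nec}). The case $c=\sqrt a/2$ follows by continuity.
\hfill$\blacksquare$

\end{document}
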